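# THE OPTIMAL COMMUNICATION EXPONENT FOR ONE-ROUND DISTRIBUTED FAIR k-CENTER IN ℓ₁

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In one-round distributed fair $k$-center, workers summarize their points independently, and a coordinator chooses at most $k$ centers subject to quotas on $m$ groups. A recent algorithm attains ratio $7+\varepsilon$ with $O(km)$ point records per worker, and does better in Euclidean space with summaries a constant factor larger. We determine how far larger summaries can help under the $\ell_1$ distance in unrestricted dimension. For fixed $h\ge1$ and $\varepsilon>0$, we obtain ratio $4+1/(2^h-1)+\varepsilon$ with $O(k^h+km)$ records per worker, polynomial-time workers, and an exponential-time coordinator. Conversely, every fixed ratio below $4+1/(2^h-1)$ requires a message of $\Omega(k^{h+1})$ bits. This holds for arbitrary randomized messages, three workers, two groups, and binary vectors of length $O(\log k)$. Thus, for fixed $m\ge2$, at least three workers, and unrestricted running time, summaries of size $O(k),O(k^2),O(k^3),\dots$ have approximation thresholds $5,\frac{13}{3},\frac{29}{7},\dots$. Ratios below 4 require $\Omega(n)$ bits. We also give a randomized polynomial-time $(6+\varepsilon)$-approximation in $\ell_1$ with summaries of size polynomial in $k$ and $m$, for fixed $\varepsilon$.

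## 1 INTRODUCTION

A useful summary of a dataset should be close to every record and should not be dominated by one group. *Data-summarization fair $k$-center* (DSFkC) expresses both requirements (Kleindessner et al., 2019; Chiplunkar et al., 2020). The $n$ input points are divided into groups $G_1,\dots,G_m$, at most $k_j$ centers may come from $G_j$, and the largest distance from a point to its nearest center is minimized.

When the input is spread over $\ell$ workers that each send one message, the attainable quality depends on the message size. Anonymous (2027) obtains a $(7+\varepsilon)$-approximation by sending $k$ points from each local group. In Euclidean space, enlarging these summaries by a factor $\lambda\ge2$ improves the ratio to $3+2\sqrt{2+2/\lambda}$, given the optimal radius. The real-data experiments in that paper measure cost in $\ell_1$, where only the general-metric guarantee applies. This raises the question of what larger summaries can guarantee in $\ell_1$.

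Finer coverings do not answer it, since an $\ell_1$ unit ball can contain arbitrarily many points at mutual distance 2. We show that the trade-off in $\ell_1$ is governed by the *exponent* of $k$. For fixed $m\ge2$, $\ell\ge3$, and unrestricted running time, it is the following staircase.

| Records per worker: $O(k^\beta)$ | $1\le\beta<2$ | $2\le\beta<3$ | $3\le\beta<4$ | $h\le\beta<h+1$ |
|---|---|---|---|---|
| Infimum of attainable ratios | $5$ | $13/3$ | $29/7$ | $4+1/(2^h-1)$ |

### 1.1 Related Work

**Centralized and streaming fair center selection.** Polynomial-time 3-approximations are due to Chen et al. (2016) and Jones et al. (2020). Smaller factors are NP-hard in general metrics (Thejaswi, 2026). Kale (2018) proves space lower bounds for streaming matroid center. Guo et al. (2026) give a one-pass $(5+\varepsilon)$-approximation for DSFkC, and Lin et al. (2026) obtain smaller factors in Euclidean space.

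**Distributed fair center selection.** Chiplunkar et al. (2020) give a one-round $(17+\varepsilon)$-approximation. They also prove that subset summaries of sublinear size cannot beat factor 4 for ordinary $k$-center in general metrics. Anonymous (2027) improves the upper bound to $7+\varepsilon$, and we reuse that paper's group-wise summaries and flow network. Its lower bound for ratios below 5 has $\Theta(n)$ workers with at most two points each, so it does not restrict protocols that send $O(km)$ records per worker.

**Coresets and ladders.** Growing a summary by adding violating points goes back at least to Bădoiu et al. (2002). Abbasi et al. (2023) study the resulting sequences, called ladders, through the scatter dimension. Bourneuf & Pilipczuk (2024) and Kluk et al. (2026) use ladders and the related comatchings to obtain $k$-center coresets in minor-free and planar metrics. We follow this approach, with a new bound for $\ell_1$. Carmel et al. (2025) show that near-exact 1-center coresets in $\ell_1$ can require size exponential in the dimension.

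### 1.2 Contributions

Write $\theta_h=1/(2^h-1)$. The integer $h\ge1$ and the accuracy $\varepsilon\in(0,1]$ are fixed. Hidden constants and the degrees of polynomial running times may depend on them.

- **Upper bound.** In $\ell_1$ of any dimension, $O(k^h+km)$ records per worker give a deterministic $(4+\theta_h+\varepsilon)$-approximation. The coordinator uses exhaustive search (Theorem 1).
- **Polynomial time.** In the same spaces, $O(k^{2h}+km)$ records give a randomized polynomial-time $(6+\theta_h+\varepsilon)$-approximation (Theorem 2). For $h\ge2$ and small $\varepsilon$, this beats the factor 7. We do not claim that it is optimal in polynomial time.
- **Communication lower bound.** Every fixed ratio below $4+\theta_h$ requires $\Omega(k^{h+1})$ bits, already for three workers and two groups. Ratios below 4 require $\Omega(n)$ bits for a constant $k$ (Theorem 3).
- **Coresets.** For dimension-independent $k$-center coresets of size $O(k^h)$ in $\ell_1$, the distortion threshold is $2+\theta_h$ (Corollary 2).

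## 2 PRELIMINARIES

Points lie in $\mathbb R^D$, with $d(p,q)=\|p-q\|_1$ and closed balls $B(z,r)$. Let $d(p,Z)=\min_{z\in Z}d(p,z)$ and $\mathrm{cost}(A,Z)=\max_{p\in A}d(p,Z)$. Running-time statements assume rational inputs.

**Definition 1 (DSFkC).** *The input is $P=G_1\,\dot\cup\cdots\dot\cup\,G_m$ with quotas $k_1,\dots,k_m$ summing to $k$. A set $C\subseteq P$ is feasible if $|C\cap G_j|\le k_j$ for all $j$. We write $C^*$ for a feasible set minimizing $\mathrm{cost}(P,C)$, and $r^*<\infty$ for its cost.*

**Definition 2 (One-round protocol).** *The input is partitioned into $P_1,\dots,P_\ell$. Worker $i$ sees the quotas and the coordinates and groups of $P_i$, and sends one message. From the quotas and the messages, the coordinator outputs the coordinates and groups of a feasible set. No party is given $r^*$.*

Our algorithms send only input records. Our lower bounds allow arbitrary bit strings and shared randomness.

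**Definition 3 (Fractional cover).** *A finite set $Z\subset\mathbb R^D$ $(K,r)$-covers a finite set $S$ if, for every probability distribution $\mu$ on $S$, some $z\in Z$ satisfies $\mu(B(z,r))\ge1/K$.*

This property passes to subsets of $S$ and implies $\mathrm{cost}(S,Z)\le r$. It holds whenever $|Z|\le K$ and $\mathrm{cost}(S,Z)\le r$. A linear program tests it and otherwise returns a violating $\mu$.

**Definition 4 (Ladder).** *Let $K\ge1$ and $R>0$. Distinct points $y_1,\dots,y_N$ form a $(K,t)$-ladder of width $R$ if, for every $j$ and every nonempty $Y\subseteq\{y_1,\dots,y_{j-1}\}$, some $z\in\mathbb R^D$ satisfies*
$$d(z,y_j)\ge tR\qquad\text{and}\qquad |Y\cap B(z,R)|\ge|Y|/K.$$

## 3 A $(4+\theta_h+\varepsilon)$-APPROXIMATION IN $\ell_1$

The workers first build summaries such that any few balls covering the summaries also cover $P$ after expansion by about $2+\theta_h$. The coordinator then looks for such balls near a feasible center set. Throughout this section, $0<\delta\le1/10$ and $t=2+\theta_h+4\delta$. Proofs appear in Appendix A.

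### 3.1 Local computation

**Key idea.** A worker keeps a point if the points already kept can be covered by few balls whose centers are far from it. The kept points form a ladder. From a long ladder of width 1, we construct pairs of points whose distances to many ladder points sum to at most about 2. Each step loses a factor $O(K/\delta)$ in the number of ladder points and increases the distance within the pair from $L$ to at least about $t-1+L/2$. This distance cannot exceed about 2, which limits the number of steps.

**Lemma 1 (Ladder bound).** *Every $(K,t)$-ladder in $\ell_1$ has fewer than $1+(6K/\delta)^h$ points.*

To test coverability efficiently, we replace $\mathbb R^D$ by a short list of candidates.

**Lemma 2 (Candidate centers).** *Given a finite nonempty set $S$, a point $x$, and $R>0$, one can compute a set $\Lambda(S,x,R)$ with the following property, in polynomial time for fixed $\delta$. For every $z\in\mathbb R^D$ and every distribution $\mu$ on $S$ with $\mu(B(z,R))>0$, some $z'\in\Lambda(S,x,R)$ satisfies*
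$$|d(x,z')-d(x,z)|\le\delta R,\qquad \mu\big(B(z',(1+\delta)R)\big)\ge\tfrac{\delta}{4}\,\mu(B(z,R)).$$

Below, GONZALEZ$(A,q)$ returns the first $\min\{q,|A|\}$ points of a farthest-first traversal (Gonzalez, 1985).

**Algorithm 1: Local Summary Construction**

```
Input: P_i, k, h, δ, and an integer K ≥ k
for each group j:  Γ_ij ← GONZALEZ(P_i ∩ G_j, k)
X ← one point of P_i for each distinct location
S_i ← GONZALEZ(X, K+1)
if S_i ≠ X:
    ρ ← minimum distance between two points of S_i
    for s = 0, ..., ⌈log_{1+δ} 2⌉:
        R ← (1+δ)^s ρ/2;  T ← one point of X
        for each other x ∈ X:
            F ← { z ∈ Λ(T,x,R) : d(x,z) ≥ t(1+δ)R }
            if F (4K/δ, (1+δ)R)-covers T:  append x to T
        S_i ← S_i ∪ T
Send S_i and all Γ_ij
```

Let $\Phi$ be the union of the messages.

**Lemma 3 (Local covering).**

1. *Every point of $P$ is within $2r^*$ of a point of $\Phi$ in the same group.*
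2. *For every $r\ge0$, if $Z$ $(K,r)$-covers $S_i$, then $\mathrm{cost}(P_i,Z)\le(2+\theta_h+13\delta)r$.*

**Lemma 4 (Local complexity).** *For fixed $h$ and $\delta$, each worker runs in polynomial time and sends at most $km+O\big(\delta^{-1}(24K/\delta^2)^h\big)$ records.*

### 3.2 Coordinator computation

Set $K=k$. The coordinator optimizes jointly over a feasible set $C\subseteq\Phi$ and a set $Z\subset\mathbb R^D$ of at most $k$ auxiliary centers:
$$\text{minimize } r\quad\text{subject to}\quad \mathrm{cost}(\Phi,Z)\le r,\qquad \mathrm{cost}(Z,C)\le2r. \tag{1}$$
It returns $C$. The auxiliary centers ensure that the expansion in Lemma 3(2) applies to radius $r$, although $C$ itself may need radius $3r$ to cover $\Phi$.

**Theorem 1.** *With $K=k$ and $\delta=\varepsilon/13$, Algorithm 1 and program (1) return a feasible set of cost at most $(4+\theta_h+\varepsilon)r^*$ on every $\ell_1$ instance. Each worker runs in polynomial time and sends $O(k^h+km)$ records. The coordinator solves $2^{O((|\Phi|+k)\log(2k))}$ linear programs.*

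### 3.3 A polynomial-time coordinator

To avoid exhaustive search, we allow auxiliary centers of total fractional weight $K=\lceil12k^2/\delta\rceil$. Representatives are sampled from distributions that the current auxiliary centers cover poorly. They are therefore likely to lie in different optimal clusters, which makes the flow feasible.

**Algorithm 2: Coordinator Computation**

```
Input: Φ, the quotas, δ, K, and a guess r > 0
Ψ ← empty list;  Z ← ∅
while Z does not (K, (1+δ)r)-cover Φ:
    draw u from a violating distribution μ;  append u to Ψ
    if |Ψ| > k:  return FAIL
    Z ← Z ∪ { z ∈ Λ(Φ,u,r) : d(u,z) ≤ (1+δ)r }
By maximum flow, assign each u ∈ Ψ a group j with
    d(u, Φ ∩ G_j) ≤ 3r, using group j at most k_j times
if no such assignment exists:  return FAIL
return, for each u ∈ Ψ, a nearest point of Φ in its assigned group
```

**Lemma 5 (Completeness).** *If $r\ge r^*$, Algorithm 2 fails with probability at most $1/3$.*

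**Lemma 6 (Soundness).** *For every $r>0$, any returned set is feasible and has cost at most $(6+\theta_h+19\delta)r$.*

**Theorem 2.** *DSFkC in $\ell_1$ has a polynomial-time one-round protocol that sends $O(k^{2h}+km)$ records per worker and returns a $(6+\theta_h+\varepsilon)$-approximation with probability at least $2/3$.*

## 4 A MATCHING LOWER BOUND FOR ARBITRARY MESSAGES

The hard instances contain many points, any one of which can be left far from a cover of all the others. This is the comatching pattern of Kluk et al. (2026). Proofs appear in Appendix B.

**Definition 5 (System).** *An $(M,\kappa,t)$-system consists of rational points $x_1,\dots,x_M$ and nonempty sets $Z_1,\dots,Z_M$ of at most $\kappa$ rational points each, such that*
$$d(x_a,Z_a)\ge t,\qquad d(x_{a'},Z_a)\le1\quad\text{for all }a'\ne a.$$

**Lemma 7 (Construction).** *For all integers $h\ge1$ and $b\ge2$, there is a $(b^{h+1},(h+1)b,2+\theta_h)$-system in $\ell_1$. For every $M\ge2$, there is an $(M,1,2)$-system.*

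Two further workers hide the optimal centers, which increases the gap by 2.

**Lemma 8 (Reduction).** *Suppose an $(M,\kappa,t)$-system exists in $\ell_1$, with $M\ge2$ and $t\le3$. Let $1\le\alpha<t+2$ and $k\ge2048\kappa+1$. There is a distribution of instances with three workers, two groups with quotas $(k-1,1)$, and at most $kM$ points in $\{0,1\}^D$, where $D=O_{\alpha,t}(\log(M\kappa))$, with the following property. Any protocol whose messages all have fewer than $M$ bits returns an $\alpha$-approximation with probability at most $3/5$.*

**Theorem 3.** *Fix $\alpha\ge1$. Consider one-round protocols that return an $\alpha$-approximation with probability at least $2/3$ on Hamming instances with three workers and two groups.*

1. *If $\alpha<4+\theta_h$, some message has $\Omega(k^{h+1})$ bits in the worst case, even with $n\le k^{h+2}$ and $D=O(\log k)$.*
2. *If $\alpha<4$, some message has $\Omega(n)$ bits in the worst case, even with $k=2049$ and $D=O(\log n)$.*

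**Corollary 1.** *Fix $m\ge2$, $\ell\ge3$, and a real $\beta\ge1$. With unrestricted running time and dimension, the infimum of the ratios attainable in $\ell_1$ by sending $O(k^\beta)$ records per worker is $4+\theta_{\lfloor\beta\rfloor}$.*

**Corollary 2.** *Every finite $X\subset\mathbb R^D$ has a subset $S$ of size $O(k^h)$, computable in polynomial time, such that*
$$\mathrm{cost}(X,Z)\le(2+\theta_h+\varepsilon)\,\mathrm{cost}(S,Z)\quad\text{for all }Z\subset\mathbb R^D\text{ with }1\le|Z|\le k.$$
*For any factor below $2+\theta_h$, some sets $X$ require $|S|=\Omega(k^{h+1})$.*

## 5 CONCLUSION

For a fixed number $m\ge2$ of groups, at least three workers, and unrestricted computation, the one-round approximation threshold in $\ell_1$ drops exactly at the integer powers of $k$. In particular, ratio $4+\varepsilon$ has communication exponent $\log_2(1/\varepsilon)+O(1)$. We have not determined the communication needed at the ratios $4+\theta_h$ themselves for $h\ge2$, or at ratio 4. We also leave open whether polynomial-time protocols with small summaries can go below 6. The running-time exponents of our algorithms are large, and we make no empirical claims.

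## AI USE STATEMENT

This paper, including its proofs, was written by an AI model. The proofs have not been formally verified or refereed.

## A PROOFS FOR SECTION 3

### A.1 Proof of Lemma 1

We use two facts about boxes. Given $w,z$ with $d(w,z)=L$, let $Q$ be the axis-parallel box with opposite corners $w,z$. Let $\pi$ be the coordinate-wise projection onto $Q$. Summing over coordinates gives
$$d(y,w)+d(y,z)=L+2d(y,\pi y)\qquad\text{for all }y. \tag{2}$$

The second fact is Plotkin's averaging bound. A threshold in one coordinate separates at most $g^2/4$ pairs among $g\ge2$ points of $Q$. The side lengths of $Q$ sum to $L$, so the average pairwise distance is at most
$$\frac{Lg^2/4}{\binom g2}=\frac L2+\frac{L}{2(g-1)}. \tag{3}$$

Scale the width to 1, and suppose that $N-1\ge(6K/\delta)^h$. For $i=0,\dots,h$, we construct a set $Y_i$ of ladder points and points $w_i,z_i$ such that
$$|Y_i|\ge\frac{(6K/\delta)^{h-i}}{K},\qquad d(y,w_i)+d(y,z_i)\le2+2\delta\quad\text{for all }y\in Y_i. \tag{4}$$
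Each $Y_i$ is then nonempty, so $L_i:=d(w_i,z_i)\le2+2\delta$.

**Initialization.** Apply Definition 4 to $y_N$ and all its predecessors. This gives a unit ball containing at least $(N-1)/K$ of them. Let $Y_0$ be these points, and let $w_0=z_0$ be the center. Then (4) holds and $L_0=0$.

**Inductive step.** Let $i<h$, and let $\pi$ project onto the box spanned by $w_i,z_i$. By (2) and (4),
$$d(y,\pi y)\le1+\delta-L_i/2\qquad\text{for all }y\in Y_i. \tag{5}$$

Partition $Y_i$ as follows. Take the remaining point $x$ that is latest in the ladder, and call it a *leader*. Its *followers* are the other remaining points $y$ with $d(\pi y,\pi x)\le L_i/2+\delta$. Remove the leader and its followers, and repeat.

The projections of different leaders are more than $L_i/2+\delta$ apart. Since $L_i\le4$, (3) bounds the number of leaders by $1+2/\delta\le3/\delta$. As $|Y_i|\ge6/\delta$, some leader $x$ has at least $\delta|Y_i|/3-1\ge\delta|Y_i|/6$ followers. All of them precede $x$.

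Definition 4 now gives a point $z_{i+1}$ with $d(x,z_{i+1})\ge t$ whose unit ball contains at least a $1/K$ fraction of these followers. Let $Y_{i+1}$ be the followers in this ball, and put $w_{i+1}=\pi x$. For $y\in Y_{i+1}$, (5) gives
$$d(y,w_{i+1})\le d(y,\pi y)+d(\pi y,\pi x)\le1+2\delta.$$
Thus (4) holds for $i+1$. Applying (5) to $x$ also gives
$$L_{i+1}\ge d(x,z_{i+1})-d(x,\pi x)\ge t-1-\delta+L_i/2.$$

**Contradiction.** Since $(1+\theta_h)(2-2^{1-h})=2$, the recurrence yields
$$L_h\ge(1+\theta_h+3\delta)(2-2^{1-h})\ge2+3\delta.$$
This contradicts $L_h\le2+2\delta$. ∎

### A.2 Proof of Lemma 2

We use Maurey's sampling argument. Carmel & Krauthgamer (2025) prove a related estimate for cost differences in $\ell_1$. Scale so that $R=1$, and set $q=\lceil416/\delta^2\rceil$ and $\eta=\delta/(4D)$.

**The list.** For every tuple $(y_1,\dots,y_q)\in S^q$, consider
$$A(v)=\frac1q\sum_{s=1}^q d(y_s,v)\quad\text{on the grid}\quad\{v\in x+\eta\mathbb Z^D:\|v-y_1\|_\infty\le2\}.$$
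For each value that $d(x,v)$ takes on the grid, add to $\Lambda$ a minimizer of $A$ among the grid points with that value.

Both $A(v)$ and the integer $d(x,v)/\eta$ are sums over coordinates. Each coordinate has $O(1/\eta)$ choices, and each partial sum of $d(x,v)/\eta$ has $O(D/\eta)$ possible values. Dynamic programming over the coordinates therefore finds all the required minimizers in polynomial time.

**A good tuple.** Fix $z$ and $\mu$, and let $\nu$ be $\mu$ conditioned on $B(z,1)$. Define $\varphi:\mathbb R^D\to L_2([D]\times\mathbb R)$ by
$$\varphi(p)(j,s)=\mathbf 1[s\le p_j]-\mathbf 1[s\le z_j].$$
Then $\|\varphi(p)-\varphi(p')\|^2=d(p,p')$ and $\varphi(z)=0$. With $\xi(y)=(d(y,z),\varphi(y))$, we have
$$d(y,v)=d(v,z)+\big\langle\xi(y),(1,-2\varphi(v))\big\rangle.$$

On the support of $\nu$, $\|\xi(y)\|^2\le2$. The mean of $\xi$ over $q$ independent samples thus has expected squared distance at most $2/q$ from $\mathbb E_\nu\xi$. Fix a tuple from the support that meets this bound. By Cauchy–Schwarz,
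$$|A(v)-\mathbb E_\nu d(y,v)|\le\sqrt{2/q}\cdot\sqrt{13}\le\delta/4\qquad\text{whenever }d(v,z)\le3. \tag{6}$$

**The candidate.** Round $z$ to a grid point $\tilde z$ with $d(z,\tilde z)\le\delta/4$. Let $z'$ be the minimizer stored for the value $d(x,\tilde z)$. Then $|d(x,z')-d(x,z)|\le\delta/4$ and $A(z')\le A(\tilde z)\le1+\delta/4$.

Since $d(z',z)\le A(z')+A(z)\le3$, (6) gives $\mathbb E_\nu d(y,z')\le1+\delta/2$. By Markov's inequality,
$$\nu(B(z',1+\delta))\ge\frac{\delta/2}{1+\delta}\ge\frac\delta4.\qquad∎$$

### A.3 Proofs of Lemmas 3 and 4

**Lemma 3(1).** This is the local covering lemma of Anonymous (2027). Suppose a point of $P_i\cap G_j$ were farther than $2r^*$ from $\Gamma_{ij}$. Together with $\Gamma_{ij}$, it would give $k+1$ points at pairwise distances above $2r^*$. Two of them share an optimal center, which is impossible. ∎

**Lemma 3(2).** The claim is immediate for points of $S_i$, so let $x\in X\setminus S_i$. Apply Definition 3 to the uniform distribution on the $K+1$ farthest-first points. Some ball of radius $r$ contains two of them, so $r\ge\rho/2$. These points cover $X$ within $\rho$. Hence, if $r\ge\rho$, then $d(x,Z)\le\rho+r\le2r$.

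Otherwise the algorithm tried some $R\in[r,(1+\delta)r]$. Let $T\subseteq S_i$ be the current sequence when $x$ was rejected at this radius. Suppose that $d(x,Z)\ge(t(1+\delta)+\delta)R$.

For every distribution $\mu$ on $T$, some $z\in Z$ has $\mu(B(z,R))\ge1/K$. Lemma 2 then gives a candidate $z'$ with $d(x,z')\ge t(1+\delta)R$ and $\mu(B(z',(1+\delta)R))\ge\delta/(4K)$. Thus $F$ passes the test, contradicting the rejection of $x$.

Since $t\le3.4$ and $\delta\le0.1$, we conclude that
$$d(x,Z)<(t(1+\delta)+\delta)(1+\delta)r\le(2+\theta_h+13\delta)r.\qquad∎$$

**Lemma 4.** Apply the acceptance test to uniform distributions on subsets of $T$. It shows that each final sequence $T$ is a $(4K/\delta,t)$-ladder of width $(1+\delta)R$. By Lemma 1, $|T|<1+(24K/\delta^2)^h$. There are $O(1/\delta)$ radii. Each point and radius requires one call to Lemma 2 and one linear program. ∎

### A.4 Proof of Theorem 1

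Take $Z=C^*$, and form $C$ by replacing each optimal center with a same-group point of $\Phi$ within $2r^*$. This satisfies (1) with $r=r^*$. An optimal solution $(C,Z,r)$ of (1) therefore has $r\le r^*$.

Its set $Z$ $(k,r)$-covers every $S_i$, so Lemma 3(2) gives
$$\mathrm{cost}(P,C)\le\mathrm{cost}(P,Z)+\mathrm{cost}(Z,C)\le(4+\theta_h+13\delta)r^*.$$

To solve (1), enumerate $C$, an assignment $\Phi\to[k]$, and an assignment $[k]\to C$. Once these are fixed, optimizing $r$ and the coordinates of $Z$ is a linear program. Lemma 4 supplies the bounds for the workers. ∎

### A.5 Proofs of Lemmas 5 and 6 and Theorem 2

**Lemma 5.** Fix a nearest optimal center $c(p)$ for each $p\in P$. Consider an iteration with violating distribution $\mu$, and a previously drawn $u\in\Psi$. We claim that
$$\mu(B(c(u),r))<\frac4{\delta K}.$$
Otherwise Lemma 2 gives $z'\in\Lambda(\Phi,u,r)$ with $d(u,z')\le(1+\delta)r$ and $\mu(B(z',(1+\delta)r))\ge1/K$. This $z'$ is already in $Z$, contradicting the choice of $\mu$.

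There are at most $k+1$ draws. The probability that any draw shares its optimal center with an earlier one is at most
$$\sum_{i=1}^k\frac{4i}{\delta K}\le\frac{4k^2}{\delta K}\le\frac13.$$
Outside this event, the loop ends after at most $k$ draws. Assigning each $u$ the group of $c(u)$ then respects the quotas. By Lemma 3(1), this group has a point of $\Phi$ within $3r^*$ of $u$. ∎

**Lemma 6.** The flow enforces the quotas. When the loop ends, Lemma 3(2) places every input point within $(2+\theta_h+13\delta)(1+\delta)r$ of $Z$. Each point of $Z$ is within $(1+\delta)r$ of $\Psi$, and each point of $\Psi$ is within $3r$ of the output. These three terms sum to at most $(6+\theta_h+19\delta)r$. ∎

**Theorem 2.** Use $\delta=\varepsilon/30$ and $K=\lceil12k^2/\delta\rceil$ in both algorithms. It remains to guess the radius.

Let $a$ be the optimal fair radius of the instance $\Phi$. Lemma 3(1) gives $a\le3r^*$, and Lemma 3(2) gives $r^*\le5a$. The case $a=0$ is detected and solved by a flow that assigns each distinct location of $\Phi$ to a group present there. By Lemma 3(2), that solution also has cost zero on $P$.

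Otherwise $a$ is a positive pairwise distance in $\Phi$. For every such distance $a'$, try all guesses $(1+\delta)^s a'/3\le6a'$ with integer $s\ge0$. There are polynomially many guesses, and one lies in $[r^*,(1+\delta)r^*]$. Return the solution for the smallest successful guess. With probability at least $2/3$, its cost is at most
$$(6+\theta_h+19\delta)(1+\delta)r^*\le(6+\theta_h+\varepsilon)r^*.\qquad∎$$

## B PROOFS FOR SECTION 4

### B.1 Proof of Lemma 7

Give the indices $a$ distinct nonzero Hadamard codewords $H_a\in\{0,1\}^N$. Each word has $N/2$ ones, and any two differ in $N/2$ positions.

A *block of weight $w$* consists of $N$ coordinates in which binary words are scaled by $w/N$. Within such a block, $H_a$ is at distance $w$ from its complement $\overline{H_a}$. It is at distance $w/2$ from $\mathbf 0$, from $\mathbf 1$, and from $\overline{H_{a'}}$ for every $a'\ne a$.

For the $(M,1,2)$-system, use one block of weight 2, with $x_a=H_a$ and $Z_a=\{\overline{H_a}\}$.

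For the other system, index the points by $a=(a_0,\dots,a_h)\in[b]^{h+1}$. Put
$$\tau=1+\theta_h,\qquad w_j=\tau2^{1-j}\quad(1\le j\le h),\qquad\text{so that}\quad\sum_{j=1}^hw_j=2.$$

**Points.** For $1\le j\le h$, each prefix $(a_0,\dots,a_j)$ owns a separate block of weight $w_j$. There are also $b$ extra coordinates. The point $x_a$ equals $2e_{a_0}$ on the extra coordinates, $H_a$ on the blocks of its $h$ prefixes, and zero elsewhere.

**Centers.** Given $a'\ne a$, let $j$ be the first position where they differ, and let $v=(a'_0,\dots,a'_j)$. Define $z_{a,v}$ to equal

- $2e_{a'_0}$ on the extra coordinates;
- $\overline{H_a}$ on the blocks of the common prefixes $(a_0,\dots,a_i)$ with $1\le i<j$;
- $\mathbf 1$ on the block of $v$, if $j\ge1$;
- zero elsewhere.

This point depends only on $a$ and $v$. Let $Z_a$ contain these points for all $(h+1)(b-1)$ choices of $v$.

**Distances.** The points $x_{a'}$ and $z_{a,v}$ differ only on the blocks of the prefixes of $a'$. Each such block contributes half its weight, so $d(x_{a'},z_{a,v})=1$.

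If $j=0$, then $d(x_a,z_{a,v})=5$. If $j\ge1$, then
$$d(x_a,z_{a,v})=\sum_{1\le i<j}w_i+\frac12\sum_{i\ge j}w_i+w_j=1+\tau(1-2^{1-j})+\tau2^{1-j}=2+\theta_h.\qquad∎$$

### B.2 Proof of Lemma 8

The reduction combines three copies of the index problem (see Kremer et al., 1999).

**The instance.** Let $J=1024$. Independently and uniformly, choose indices $a_1,a_2,a_3\in[M]$ and strings $\sigma_1,\sigma_2,\sigma_3\in[J]^M$. We work in the $\ell_1$ product of the system's space with $\mathbb R^J\times\mathbb R^M\times\mathbb R^M$. Each worker has one *layer* for every $s\in[M]$.

| Worker | Group | Points of layer $s$ |
|---|---|---|
| 1 | blue | $(x_s,\ 3e_{\sigma_1(s)},\ e_{a_2},\ \frac12e_{a_3})$ |
| 2 | red | $(z,\ 3e_c,\ e_s,\ \frac12e_{a_3})$ for $z\in Z_{a_1}$, $c\in[J]$ |
| 3 | red | $(z,\ 3e_c,\ 0,\ \frac12e_s)$ for $z\in Z_{a_1}$, $c\in[J]$ |

The red quota is $k-1$ and the blue quota is 1. There are at most $(2J\kappa+1)M\le kM$ points.

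Each point in layer $s$ of worker $i$ carries the label $(i,s,\sigma_i(s))$, whose last entry is its *symbol*. Labels will become coordinates below. The input of worker $i$ depends only on $\sigma_i$ and the two indices other than $a_i$. Call layer $a_i$ of worker $i$ *special*.

**A solution of cost at most 1.** The three special layers contain one blue point $p$ and at most $2J\kappa\le k-1$ red points, so their union is feasible. Every blue point other than $p$ is within 1 of the special layer of worker 2. Every red point is within 1 of the special layer of worker 3.

**Points far from $p$.** The following points are at distance at least $t+2$ from $p$:

- blue points with symbol different from $\sigma_1(a_1)$, since the second component contributes $6\ge t+2$;
- nonspecial points of worker 2, since the first and third components contribute at least $t$ and 2;
- nonspecial points of worker 3, since the first, third and fourth components contribute at least $t$, 1 and 1.

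**Reducing the dimension.** We use the random parities of Kushilevitz et al. (2000). Let $U$ be the set of all unlabeled points that occur for any indices and strings. Then $|U|=(M\kappa)^{O(1)}$. The points are rational, so unary encoding maps $U$ into a Hamming cube and multiplies all distances by some integer $Q$.

Select each coordinate of this cube independently with probability $(1-e^{-\gamma/Q})/2$, and take the parity of the selected coordinates. Two points originally at distance $u$ receive different parities with probability
$$f(u)=\tfrac12(1-e^{-\gamma u}).$$
The function $f$ is increasing, and $f(t+2)/f(1)\to t+2$ as $\gamma\to0$. We can therefore fix $\gamma,\eta>0$, depending only on $\alpha$ and $t$, such that
$$f(t+2)-\eta>\alpha\,(f(1)+2\eta). \tag{7}$$

By Hoeffding's inequality and a union bound, some choice of $D'=O(\eta^{-2}\log|U|)$ parities gives every pair at original distance $u$ a Hamming distance within $\eta D'$ of $f(u)D'$. Fix this map once for all instances. Take $D'$ large enough that a label fits in $\eta D'$ bits, and append the labels to the images. The resulting dimension is $O(\log(M\kappa))$.

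In the new instance, $r^*\le(f(1)+2\eta)D'$. The three kinds of far points are at distance at least $(f(t+2)-\eta)D'$ from the image of $p$. By (7), every $\alpha$-approximation contains either a blue point with symbol $\sigma_1(a_1)$ or a special red point.

**Decoding a symbol.** From the output and $a_1,a_2,a_3$, form three guesses. Let $g_1$ be the symbol of the blue center. For $i=2,3$, let $g_i$ be the symbol of a center whose label begins with $(i,a_i)$. Use a fixed rule if there is no such center or more than one. A feasible set has at most one blue center, and all points of a layer share a symbol. Hence, whenever the protocol succeeds, $g_i=\sigma_i(a_i)$ for some $i$.

**The information bound.** Fix $i$. Let $W$ consist of the other two strings, the other two indices, and all random coins. It is independent of $(\sigma_i,a_i)$. The message $\Pi_i$ of worker $i$ is a function of $(\sigma_i,W)$, and the other two messages are functions of $(a_i,W)$. Thus $g_i$ is a function of $(\Pi_i,a_i,W)$.

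There are fewer than $2^M$ possible messages, and $a_i$ is independent of $(\sigma_i,\Pi_i,W)$. Subadditivity of entropy gives
$$H(\sigma_i(a_i)\mid\Pi_i,a_i,W)=\frac1M\sum_{s=1}^MH(\sigma_i(s)\mid\Pi_i,W)\ge\frac{10M-M}{M}=9.$$
By Fano's inequality, $9\le1+10\Pr[g_i\ne\sigma_i(a_i)]$. Each guess is therefore correct with probability at most $1/5$, and the protocol succeeds with probability at most $3/5$. ∎

### B.3 Proofs of Theorem 3 and the corollaries

**Theorem 3.** For part 1, let $k$ be sufficiently large. Apply Lemma 8 to the first system of Lemma 7 with $b=\lfloor(k-1)/(2048(h+1))\rfloor$. Then $M=b^{h+1}=\Omega(k^{h+1})$ and $n\le kM\le k^{h+2}$. For part 2, use the $(M,1,2)$-system with $k=2049$, which gives $n\le2049M$. ∎

**Corollary 1.** Put $h=\lfloor\beta\rfloor$. Theorem 1 gives the upper bound. A record in Theorem 3(1) has $O(\log k)$ bits, so $O(k^\beta)$ records occupy $o(k^{h+1})$ bits. This gives the lower bound. Additional workers and groups can be left empty. ∎

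**Corollary 2.** The upper bound follows from Lemmas 3(2) and 4 with $K=k$. For the lower bound, let $X$ consist of the points $x_a$ of Lemma 7 with $b=\lfloor k/(h+1)\rfloor$. If $S$ omits $x_a$, then $\mathrm{cost}(S,Z_a)\le1$, while $\mathrm{cost}(X,Z_a)\ge2+\theta_h$. Any smaller factor therefore forces $S=X$. ∎
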